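# Closed-Form Karhunen–Loève Expansions for a Dense Family of Time-Rescaled Brownian Bridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chhabra, Goswami and Thekkedath Haridas found the Karhunen–Loève (KL) expansion of the time-rescaled Brownian bridge (TRBB) for a two-parameter family of time rescales. We show that closed forms of the same kind are available arbitrarily close to every unit distribution. For each $N\ge1$ we construct a family of algebraic densities on $[0,1]$, with $2N+2$ parameters, for which all KL eigenvalues are explicit and all eigenfunctions are explicit algebraic functions. The union of these families is dense in total variation, and its monotone members are dense among monotone densities. The worst-case Kolmogorov error of the $N$-th family lies between $1/(2N+2)$ and $1/(2N)$. The families come from a transformation of an arbitrary TRBB, whose simplest case is the two-parameter result. We also prove that this transformation gives exactly the smooth time rescales whose eigenfunctions are expressible, polynomially in the spectral parameter, through those of the initial bridge.

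## 1. Introduction

The Karhunen–Loève (KL) expansion writes a centered Gaussian process as a series in the eigenfunctions of its covariance operator, with independent coefficients. For a cumulative distribution function (CDF) $F$ on $[0,1]$, the empirical process converges to the time-rescaled Brownian bridge (TRBB) $B(F(t))$. The eigenpairs of this process therefore govern quadratic and projection tests of fit. They are seldom known explicitly.

Deheuvels and Martynov [6] treated power time rescales by Bessel functions. Other weighted or time-changed bridges are solved in [2, 13], and [12] surveys the subject. Recently, Chhabra, Goswami and Thekkedath Haridas [4] sought time rescales $F(t)=\int_0^tf^2$ that combine modelling flexibility with simple eigenpairs. By their main theorem [4, Thm. 5.1, Cor. 5.2], the choice $f(t)=(at+b-\min(0,a))^{-2/3}$ gives

$$\lambda_k=\frac{L^2}{k^2\pi^2},\qquad \phi_k(t)=\sqrt{\frac{2f(t)}{L}}\,\sin\Big(\frac{k\pi}{L}\int_0^tf\Big),\qquad L=\int_0^1f.\tag{1.1}$$

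In the theory of vibrating strings, this family corresponds to Borg's string [1, 3]. Each of the above families has a fixed, small number of parameters. The CDFs in (1.1), for instance, are convex or concave, so their worst-case Kolmogorov error over unit distributions is at least $1/2$.

We remove this limitation while keeping an algebraic density, elementary eigenfunctions and explicit eigenvalues. Our main results are Theorems 5.1 and 6.1. They provide families $\mathcal G_N$ of CDFs with these three properties, whose union is dense in total variation, and for which

$$\frac1{2N+2}\le\sup_F\ \inf_{G\in\mathcal G_N}\|F-G\|_\infty\le\frac1{2N}.$$

The supremum is over all continuous CDFs on $[0,1]$. Both results rest on Theorem 3.2, which contains (1.1) and applies equally to the Bessel bridges of [6]. Theorem 4.1 is its converse.

The method has classical roots. Explicit changes of spectral data go back to Darboux, Crum [5], Gelfand and Levitan, and Krein, whose rules for strings are described in [7, Ch. 6]. The closest earlier work is that of Pöschel and Trubowitz [14]. They give Wronskian formulas for changing finitely many spectral data of a Schrödinger operator, and their theory shows that such changes approximate any square-integrable potential. Related constructions for strings, rods and acoustic media appear in [10, 11, 15]. Our use of coupling constants follows Eckhardt [8, 9], and the passage from a vanishing lemma to a differential equation is the usual dressing argument of soliton theory.

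We claim no novelty for these ideas. Applied directly, they generally describe $f$ only through the inverse of a transcendental function. To our knowledge, the new points are the density of the algebraic families, the asymptotically exact error, and the converse theorem.

Section 2 fixes notation and collects the tools. Section 3 constructs the transformed bridges, and Section 4 characterizes them. Section 5 presents the algebraic families, Section 6 proves the approximation results, and Section 7 concludes.

## 2. Notations

A *rate* on $[0,\ell]$ is a function $f\in L^2(0,\ell)$ that is continuous and positive on $(0,\ell)$. Put $F(t)=\int_0^tf^2$ and $c=F(\ell)$. The associated TRBB is $Y_f(t)=B^c(F(t))$, where $B^c$ is the Brownian bridge on $[0,c]$.

Its covariance $F(s\wedge t)-F(s)F(t)/c$ is the Green function of $-(\phi'/f^2)'$ with Dirichlet conditions. This is a regular Sturm–Liouville problem [16]. We denote its eigenvalues by $\zeta_1<\zeta_2<\cdots$ and its orthonormal eigenfunctions by $\phi_k$. With $\lambda_k=1/\zeta_k$, the KL expansion is $Y_f=\sum_k\sqrt{\lambda_k}X_k\phi_k$, where the $X_k$ are independent standard normal variables.

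We write the differential equation for $Z=(\phi,\phi'/f^2)^{\mathsf T}$ as

$$Z'=\begin{pmatrix}0&f^2\\-z&0\end{pmatrix}Z.\tag{2.1}$$

Its solutions are continuous on $[0,\ell]$. Let $[Z,\tilde Z]=\det(Z,\tilde Z)$, and let a dot denote $\partial/\partial z$. Solutions with parameters $z$ and $\tilde z$ satisfy

$$[Z,\tilde Z]'=(z-\tilde z)Z_1\tilde Z_1.\tag{2.2}$$

Let $U,V$ be the solutions with $U(0,z)=(0,1)^{\mathsf T}$ and $V(\ell,z)=(0,-1)^{\mathsf T}$, and let $u,v$ be their first components. The entire function $\Delta=[V,U]$ has the simple zeros $\zeta_k$, and $\Delta(0)=c$. The *coupling constants* $b_k$ are defined by $V(\cdot,\zeta_k)=b_kU(\cdot,\zeta_k)$. From (2.2),

$$b_k\|u(\cdot,\zeta_k)\|_2^2=-\dot\Delta(\zeta_k),\qquad\text{so that}\quad(-1)^{k+1}b_k>0.\tag{2.3}$$

**Lemma 2.1.** *(a) Fix $x\in[0,\ell]$ and put $\mathbf e_k=U(x,\zeta_k)/\|u(\cdot,\zeta_k)\|_2$. Then $\sum_k|\mathbf e_k|^2/\zeta_k^2<\infty$. For every row $\xi\in\mathbb C^2$, the function $g_\xi(z)=(\xi U(x,z))(\xi V(x,z))/\Delta(z)$ satisfies*

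$$g_\xi(z)=g_\xi(0)+\sum_{k\ge1}\frac{z\,(\xi\mathbf e_k)^2}{\zeta_k(\zeta_k-z)}.\tag{2.4}$$

*(b) The numbers $n_k^\pm=|b_k|^{\pm1}/|\dot\Delta(\zeta_k)|$ satisfy $\sum_k n_k^\pm/\zeta_k^2<\infty$ and $\sum_k n_k^\pm/\zeta_k=\infty$.*

*Proof.* (a) Let $\Gamma_z$ equal $(\xi V(x,z))U(\cdot,z)/\Delta(z)$ to the left of $x$, and $(\xi U(x,z))V(\cdot,z)/\Delta(z)$ to the right. At $x$, the first expression minus the second is $(-\xi_2,\xi_1)^{\mathsf T}$. Integrating (2.2) on each side of $x$ gives

$$\int_0^\ell(\Gamma_z)_1\phi_k=\frac{\xi\mathbf e_k}{\zeta_k-z},\qquad z\int_0^\ell(\Gamma_z)_1(\Gamma_0)_1=g_\xi(z)-g_\xi(0).$$

Parseval's identity proves both claims.

(b) Take $x=0$ and $\xi=(0,1)$. Then $(\xi\mathbf e_k)^2=n_k^+$, so the first sum is finite. For $s>0$ and $y=v(\cdot,-s)/v(0,-s)$, integration by parts gives

$$-g_\xi(-s)=\int_0^\ell\big(y'^2/f^2+sy^2\big).$$

If the second sum were finite, (2.4) would bound this by a constant $C$ independent of $s$. Then $|y-1|\le\sqrt{CF}$, so $\int y^2$ would be bounded away from zero. This is impossible as $s\to\infty$. Reflection gives the claims for $n_k^-$. ∎

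A *string* is a finite positive measure $\mathsf m$ on $(0,1)$, together with the Dirichlet problem $-y''=zy\,\mathsf m$. The objects $u,v,\Delta,\zeta_k,b_k$ are defined as above, and (2.3) holds with the norm of $L^2(\mathsf m)$. The number of eigenvalues is $\dim L^2(\mathsf m)$, and $\Delta(z)=\prod_k(1-z/\zeta_k)$; see [8, Sec. 2].

The string of a rate $f$ on $[0,1]$ is defined by $\mathsf m((0,s])=cF^{-1}(cs)$. It has full support and total mass $c$, and it determines $f$. The substitution $s=F(t)/c$ shows that it has the same $\zeta_k$ and $b_k$ as $f$. We need three facts about strings.

**(S1)** The numbers $\zeta_k$ and $b_k$ determine the string. This is Krein's uniqueness theorem in the form of [8, Thm. 4.1], combined with (2.3).

**(S2)** Suppose strings $\mathsf m_n$ converge weakly as measures on $[0,1]$, and let $\mathsf m$ be the restriction of the limit to $(0,1)$. If $\mathsf m$ has at least $k$ eigenvalues, then $\zeta_k(\mathsf m_n)\to\zeta_k(\mathsf m)$ and $b_k(\mathsf m_n)\to b_k(\mathsf m)$. Otherwise $\zeta_k(\mathsf m_n)\to\infty$.

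Indeed, $u_n(s,z)=s-z\int(s-r)_+u_n(r,z)\,d\mathsf m_n(r)$. By Gronwall's inequality and the Arzelà–Ascoli theorem, $u_n\to u$ locally uniformly on $[0,1]\times\mathbb C$. Atoms at the endpoints do not enter the limiting equation. Likewise $v_n\to v$, and Hurwitz's theorem applies.

**(S3)** Since $\int u(\cdot,\zeta_k)\,d\mathsf m=(1+1/b_k)/\zeta_k$, Parseval's identity for the constant function gives

$$\mathsf m((0,1))=\sum_k\frac{(1+b_k)^2}{\zeta_k^2\,|b_k\dot\Delta(\zeta_k)|}.$$

Finally, let $q\in L^2(0,\pi)$ be real, with mean $\bar q$. Let $z_k(q)$ and $b_k(q)$ be the Dirichlet eigenvalues and coupling constants of $-y''+qy=zy$. We use the following theorem of Pöschel and Trubowitz [14, Chs. 2, 3 and 6].

**(PT)** The map $q\mapsto\big(\bar q,\ (z_k(q)-k^2-\bar q)_k,\ (k\log|b_k(q)|)_k\big)$ is a homeomorphism of $L^2(0,\pi)$ onto an open subset of $\mathbb R\times\ell^2\times\ell^2$.

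## 3. KL expansion of transformed TRBB

Fix a rate $f_0$ on $[0,\ell]$, called the *seed*. We write $\mathsf A_0$ for its matrix in (2.1), $\mu_k$ for its eigenvalues $\zeta_k$, and $U_0,V_0,\Delta_0,b_k^0$ for its other objects.

*Admissible data* consist of integers $N,m\ge0$, numbers $\gamma,\rho>0$, and

- real numbers $z_0<z_1<\dots<z_N<\mu_{N+1}$;
- real numbers $b_1,\dots,b_N$ with $(-1)^{k+1}b_k>0$;
- real monic polynomials $P,Q$ of degree $m$ with $P(\mu_k)Q(\mu_k)>0$ for all $k>N$.

For $k>N$, put $z_k=\mu_k$ and $b_k=b_k^0P(\mu_k)/Q(\mu_k)$. Set $d=N+m$ and

$$E_0=\prod_{k=1}^N(z-\mu_k),\qquad E=\prod_{k=1}^N(z-z_k),\qquad \Pi=E_0EPQ,\qquad D=\frac{\Delta_0E}{E_0}.$$

The entire function $D$ has the simple zeros $z_1<z_2<\cdots$ and is positive on $(-\infty,z_1)$. Hence $b_k\dot D(z_k)<0$ for all $k\ge1$.

Call a row $\xi(z)$ of two real polynomials *compatible at $x$* if

$$\Phi=\frac{\xi U_0(x,\cdot)}{E_0P}\quad\text{and}\quad\Psi=\frac{\xi V_0(x,\cdot)}{E_0Q}\quad\text{are entire},\qquad \Psi(z_k)=b_k\Phi(z_k)\quad(1\le k\le N).\tag{3.1}$$

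For $k>N$, the last equality holds automatically.

**Lemma 3.1.** *For each $x\in[0,\ell]$ there is a unique real $2\times2$ matrix polynomial*

$$M(x,z)=z^dI+z^{d-1}M_1(x)+\dots+M_d(x)$$

*whose rows are compatible at $x$. Its coefficients are continuous on $[0,\ell]$, of class $C^1$ on $(0,\ell)$, and smooth wherever $f_0$ is smooth.*

When $\Pi$ has simple zeros, the conditions on $M$ read

$$MU_0=0\text{ at the zeros of }E_0P,\qquad MV_0=0\text{ at the zeros of }Q,\qquad M(PV_0-b_kQU_0)=0\text{ at }z_k,\ 1\le k\le N.\tag{3.2}$$

Cramer's rule then expresses $M$ through determinants of order $2d$ in the seed solutions.

*Proof.* We first show that a compatible row $\xi$ of degree less than $d$ is zero. Put

$$\Theta=\frac{\Phi\Psi}{D}=\frac{(\xi U_0)(\xi V_0)}{\Pi\Delta_0}.$$

Apply (2.4) to the seed, with the row $\xi(z)$. This gives the locally uniformly convergent expansion

$$\Pi(z)\Theta(z)=p(z)+\sum_{k\ge1}\frac{z\,(\xi(z)\mathbf e_k)^2}{\mu_k(\mu_k-z)},\tag{3.3}$$

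where $p$ is a polynomial of degree at most $2d-2$. After division by $\Pi$, each term is rational and $O(z^{-2})$ at infinity, so its residues sum to zero.

Integrate $\Theta$ over a circle $|z|=r$ that encloses the zeros of $\Pi$ and avoids the $\mu_k$. Computing the integral once from $\Phi\Psi/D$ and once from (3.3), we get

$$\sum_{k\ge1,\ z_k<r}\frac{b_k\Phi(z_k)^2}{\dot D(z_k)}=\sum_{\mu_k>r}\frac{(\xi(\mu_k)\mathbf e_k)^2}{\Pi(\mu_k)}.$$

The terms on the left are nonpositive and those on the right are nonnegative. As $r$ is arbitrarily large, $\Phi(z_k)=\Psi(z_k)=0$ for all $k\ge1$. Thus $\Phi/D$, $\Psi/D$ and $\Theta$ are entire.

It also follows that $\xi(\mu_k)\mathbf e_k=0$ for $k>N$, and for $k\le N$ this holds by (3.1). Every term of (3.3) is therefore a polynomial of degree at most $2d-2$, and so is the sum. Hence the entire function $\Theta$ is $O(z^{-2})$, which forces $\Phi\equiv0$ or $\Psi\equiv0$. Now

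$$\xi=\Big(EQ\,\frac\Psi D,\ EP\,\frac\Phi D\Big)\operatorname{adj}(V_0,U_0).$$

So $\xi$ is divisible by $EQ$ or by $EP$. Both have degree $d$, and therefore $\xi=0$.

Rows of degree at most $d$ form a space of dimension $2d+2$. Requiring $\Phi$ to be entire imposes $d$ real linear conditions. These make $\xi V_0/E_0$ entire, so the rest of (3.1) imposes at most $m+N=d$ further conditions. The compatible rows thus form a space of dimension at least two. The map to the coefficient of $z^d$ is injective on this space, hence bijective onto $\mathbb R^2$. This proves existence and uniqueness.

Finally, the coefficients of $M$ solve a consistent linear system $S(x)\mathbf y=\mathbf s(x)$ with $S(x)$ injective. Its entries are linear combinations of $U_0$, $V_0$ and their $z$-derivatives at fixed values of $z$. The formula $\mathbf y=(S^*S)^{-1}S^*\mathbf s$ gives the regularity. ∎

Define the entire vector functions $\mathcal U=MU_0/(E_0P)$ and $\mathcal V=MV_0/(E_0Q)$. Put

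$$H=\mathcal U+\rho\mathcal V,\qquad h(x)=H_1(x,z_0).$$

**Theorem 3.2.** *For all admissible data, $h>0$ on $[0,\ell]$. The formulas*

$$t(x)=\frac1\kappa\int_0^xh^2,\qquad\kappa=\int_0^\ell h^2,\qquad f(t(x))=\frac{\gamma f_0(x)}{t'(x)}\tag{3.4}$$

*define a rate $f$ on $[0,1]$. Its coupling constants are $\rho b_k$, and the complete list of KL eigenpairs of $Y_f$ is*

$$\lambda_k=\frac{\gamma^2}{z_k-z_0},\qquad\phi_k(t(x))=\Big|\frac{b_k}{\dot D(z_k)}\Big|^{1/2}\frac{\mathcal U_1(x,z_k)}{\sqrt{t'(x)}},\qquad k\ge1.\tag{3.5}$$

*The integrals involved are explicit:*

$$\int_0^xh^2=[\dot H,H](\cdot,z_0)\Big|_0^x,\qquad F(t(x))=\frac{\gamma^2\kappa\,\mathcal U_1(x,z_0)}{\rho D(z_0)h(x)}.\tag{3.6}$$

*Proof.* Let $J=\begin{pmatrix}0&0\\1&0\end{pmatrix}$, and set $M_1=0$ if $d=0$. Define continuous functions $\sigma,\tau$ on $[0,\ell]$ by

$$\mathsf A=\mathsf A_0+JM_1-M_1J=\begin{pmatrix}\sigma&f_0^2\\\tau-z&-\sigma\end{pmatrix}.$$

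In $K=M'+M\mathsf A_0-\mathsf AM$, the coefficients of $z^{d+1}$ and $z^d$ cancel. Moreover,

$$\frac{KU_0}{E_0P}=\mathcal U'-\mathsf A\mathcal U,\qquad\frac{KV_0}{E_0Q}=\mathcal V'-\mathsf A\mathcal V.$$

Since $\mathcal V(\cdot,z_k)=b_k\mathcal U(\cdot,z_k)$, the rows of $K$ are compatible. By the proof of Lemma 3.1, $K=0$. Thus $\mathcal U$ and $\mathcal V$ solve $Z'=\mathsf AZ$. Identity (2.2) remains valid for this system.

The second column of $M(0,z)$ is divisible by $E_0P$, which is monic of degree $d$. Hence $\mathcal U(0,z)=(0,1)^{\mathsf T}$. Similarly, $\mathcal V(\ell,z)=(0,-1)^{\mathsf T}$.

The function $[\mathcal V,\mathcal U]=D\det M/\Pi$ is entire and vanishes at every zero of $D$. So $\Pi$ divides $\det M$. Both are monic of degree $2d$, and therefore $[\mathcal V,\mathcal U]=D$. As in (2.3), we obtain

$$b_k\|\mathcal U_1(\cdot,z_k)\|_2^2=-\dot D(z_k).\tag{3.7}$$

With $\Sigma=\int_0^x\sigma$, the function $y=e^{-\Sigma}Z_1$ solves the regular equation

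$$-(e^{2\Sigma}y'/f_0^2)'+\tau e^{2\Sigma}y=ze^{2\Sigma}y.$$

Its lowest Dirichlet eigenvalue is $z_1$. A zero of $\mathcal U_1(\cdot,z_0)$ in $(0,\ell]$ would give, by truncation, a test function with Rayleigh quotient $z_0<z_1$. Hence $\mathcal U_1(\cdot,z_0)>0$ on $(0,\ell]$. Likewise $\mathcal V_1(\cdot,z_0)>0$ on $[0,\ell)$. So $h>0$, and (3.4) defines a rate.

For a solution of $Z'=\mathsf AZ$, put $\phi=Z_1/h$ and $\chi=[H(\cdot,z_0),Z]/(\gamma^2\kappa)$. Then

$$\frac{d\phi}{dx}=\frac{\gamma^2\kappa f_0^2}{h^2}\,\chi,\qquad\frac{d\chi}{dx}=-\frac{z-z_0}{\gamma^2}\,\frac{h^2}{\kappa}\,\phi.\tag{3.8}$$

In the variable $t$, this is (2.1) for $f$ with parameter $(z-z_0)/\gamma^2$. The substitution is invertible and preserves the Dirichlet conditions. Together with (3.7), it gives (3.5), including completeness.

Since $h(0)=\rho D(z_0)$ and $h(\ell)=D(z_0)$, the substitution sends $\mathcal U$ and $\mathcal V$ to $\rho CU$ and $CV$, where $C=D(z_0)/(\gamma^2\kappa)$. The coupling constants of $f$ are thus $\rho b_k$.

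The first identity in (3.6) follows by differentiating (2.2) in $z$. The second follows by integrating the first equation in (3.8) for $Z=\mathcal U(\cdot,z_0)$, where $\chi=\rho C$ is constant. ∎

We denote by $\mathcal R(f_0)$ the set of rates obtained from Theorem 3.2.

**Corollary 3.3.** *Suppose a string has infinitely many eigenvalues, and that for all large $k$,*

$$\zeta_k=\frac{\mu_k-z_0}{\gamma^2},\qquad b_k=R(\mu_k)\,b_k^0.\tag{3.9}$$

*Here $z_0\in\mathbb R$, $\gamma>0$, and $R$ is a real rational function with $0<R(\infty)<\infty$. Then it is the string of a rate in $\mathcal R(f_0)$.*

*Proof.* Write $R=\rho P/Q$ with $P,Q$ monic, and take $N$ large. The numbers $z_0+\gamma^2\zeta_k$ and $b_k/\rho$, for $k\le N$, complete a set of admissible data. Apply Theorem 3.2 and (S1). ∎

**Remark 3.4.** Take $f_0=1$ on $[0,\pi]$ and $N=m=z_0=0$. Then $h=x+\rho(\pi-x)$, the function $h^3$ is affine in $t$, and $f$ is proportional to $h^{-2}$. This is the family of [4], and (3.5) becomes (1.1). The seed $f_0^2=\alpha x^{\alpha-1}$ on $[0,1]$, with $\alpha>0$, gives families of arbitrarily large dimension that contain the bridge $B(t^\alpha)$ of [6].

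**Remark 3.5.** The quantities needed for testing are also explicit. If $c=1$, differentiating the eigenvalue equation shows that the scores of the projection statistic in [4, Thm. 3.1] are $\eta_k=\lambda_k\phi_k'/f^2$. For $s\ge0$, the product formula for $D$ gives

$$\mathbb E\exp\Big(-\frac s2\int_0^1Y_f^2\Big)=\prod_k(1+s\lambda_k)^{-1/2}=\Big(\frac{D(z_0)}{D(z_0-\gamma^2s)}\Big)^{1/2}.$$

## 4. Characterization of the family

The eigenfunctions in (1.1) have the form $A(t)\sin kx(t)$. A much wider ansatz is

$$A(t,k^2)\sin kx(t)+kB(t,k^2)\cos kx(t),$$

with $A$ and $B$ polynomial in $k^2$. We determine all smooth rates for which it succeeds, and we do so for an arbitrary seed.

**Theorem 4.1.** *Let $f_0$ and $f$ be rates on $[0,\ell]$ and $[0,1]$, smooth on the open intervals. The following are equivalent.*

1. *$f\in\mathcal R(f_0)$.*
2. *There are a smooth increasing diffeomorphism $t:(0,\ell)\to(0,1)$ and a real row $\xi(x,z)$, polynomial in $z$ with coefficients smooth on $(0,\ell)$, with the following property. For infinitely many $k$, the function $\xi(x,\mu_k)U_0(x,\mu_k)$ is a nonzero multiple of some KL eigenfunction of $Y_f$, evaluated at $t(x)$.*
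3. *The eigenvalues and coupling constants of $f$ satisfy (3.9) for all large $k$.*

*Proof.* Theorem 3.2 gives (1)⇒(2), with $\xi$ the first row of $M/h$. Corollary 3.3 gives (3)⇒(1). Assume (2). After dividing by their greatest common divisor, we may suppose that the polynomials $\xi_i(x,\cdot)$, taken over all $i$ and $x$, have no common factor. Define the polynomial rows

$$\eta=\frac{\xi'+\xi\mathsf A_0}{t'\,(f\circ t)^2},\qquad\psi=-\frac{\eta'+\eta\mathsf A_0}{t'}.$$

Let $\mathcal E$ be the finite-dimensional real span of the coefficients of $\xi$ and $\psi$, regarded as row functions of $x$.

We claim that the following holds for all large real $z$:

$(*)$ If $Z\ne0$ is a real seed solution with parameter $z$, and $g\in\mathcal E$ satisfies $gZ\equiv0$, then $g=0$.

Otherwise, there are counterexamples $(g_n,Z_n)$ with parameters tending to infinity and $g_n\to g\ne0$ in $\mathcal E$. Fix a compact subinterval of $(0,\ell)$. By Sturm's comparison theorem and Rolle's theorem, both components of $Z_n$ have zeros in it when $n$ is large. They never vanish together, so both components of $g_n$ have zeros in it. The same is then true of $g$. As the subinterval is arbitrary, $g=0$, a contradiction.

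For each $k$ as in (2), let $\theta_k$ be the reciprocal of the corresponding KL eigenvalue. Equation (2.1) gives $(\psi-\theta_k\xi)U_0=0$ at $z=\mu_k$. By $(*)$, we have $\psi(\cdot,\mu_k)=\theta_k\xi(\cdot,\mu_k)$ for infinitely many $k$. Hence $\psi=\theta(z)\xi$ identically, with $\theta$ rational and independent of $x$. Since $\xi$ has no common factor, $\theta$ is a real polynomial.

Let $L(x,z)$ be the matrix with rows $\xi$ and $\eta$. It maps seed solutions with parameter $z$ to solutions for $f$ with parameter $\theta(z)$, composed with $t$. Thus $\det L$ is a polynomial independent of $x$. It is nonzero, since otherwise $L$ would annihilate a nonzero real solution for every real $z$, contrary to $(*)$. Solutions of both systems are continuous up to the endpoints. Therefore $L$ extends continuously to $[0,\ell]$, and it remains polynomial in $z$ there.

By the Dirichlet conditions, $L_{12}(0,\cdot)$ and $L_{12}(\ell,\cdot)$ vanish at infinitely many $\mu_k$, hence identically. So there are polynomials $p_0,p_1$ with

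$$LU_0=p_0\,U(t,\theta),\qquad LV_0=p_1\,V(t,\theta),\qquad(\det L)\,\Delta_0=p_0p_1\,\Delta\circ\theta.$$

The last identity shows that $p_0p_1\not\equiv0$ and that $\theta$ is nonconstant. It also shows that all roots of $\theta(z)=\zeta_k$ are positive when $k$ is large. If $\deg\theta\ge2$, these roots would have a fixed sum and an unbounded product, which is impossible. Hence $\theta(z)=(z-z_0)/\gamma^2$ for some real $z_0$ and $\gamma>0$.

Let $i$ and $j$ be the orders of growth at infinity of the rational functions $R=p_0/p_1$ and $(\Delta\circ\theta)/\Delta_0$. Counting zeros, we obtain for large $k$

$$\zeta_{k+j}=\theta(\mu_k),\qquad b_{k+j}=R(\mu_k)b_k^0,\qquad n^\pm_{k+j}(f)\asymp\mu_k^{\pm i-j}\,n_k^\pm(f_0).$$

Lemma 2.1(b) holds for both rates, so neither of the integers $\pm i-j$ can be positive or negative. Thus $i=j=0$. Finally, $R(\infty)>0$ by (2.3). ∎

## 5. Algebraic time rescales

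Even for a constant seed, $t(x)$ in (3.4) generally contains $x$ together with trigonometric functions of $x$. We now choose data for which $x$ itself does not appear. The device is to place $z_0$ at a seed eigenvalue that has been removed, and to put a zero and a pole of $P/Q$ on opposite sides of it.

Let $N\ge1$. Choose positive numbers $\gamma,a_1,\dots,a_N$ and non-integer rationals

$$0<\alpha<1<\beta<\omega_1<\dots<\omega_N<N+1.$$

For $k>N$, set $\omega_k=k$ and $a_k=1$. Let $W$ be the Wronskian of the $2N+1$ functions

$$\sin\alpha x,\qquad\sin\beta(\pi-x),\qquad\sin jx\ \ (2\le j\le N),\qquad\sin\omega_k(\pi-x)+(-1)^ka_k\sin\omega_kx\ \ (1\le k\le N).\tag{5.1}$$

Write $W[y]$ and $W[y_1,y_2]$ for the Wronskians with the indicated functions appended. Put

$$\Lambda(\omega)=\sin(\pi\omega)\,(\omega^2-\alpha^2)(\omega^2-\beta^2)\prod_{j=1}^N(\omega^2-j^2)(\omega^2-\omega_j^2).$$

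**Theorem 5.1.** *The function $r=W[\cos x]/W[\sin x]$ is analytic on $[0,\pi]$, and $r'$ has no zero there. The formulas*

$$t(x)=\frac{r(x)-r(0)}{r(\pi)-r(0)},\qquad f(t(x))=\frac\gamma{t'(x)}$$

*define a positive analytic rate on $[0,1]$. The KL eigenpairs of $Y_f$ are, for $k\ge1$,*

$$\lambda_k=\frac{\gamma^2}{\omega_k^2-1},\qquad\phi_k(t(x))=\Big(\frac{2a_k}{|\Lambda'(\omega_k)|\,t'(x)}\Big)^{1/2}\,\frac{W[\sin x,\sin\omega_kx]}{W[\sin x]}.$$

*If $n$ is a common denominator of $\alpha,\beta,\omega_1,\dots,\omega_N$, then $t$, $f$ and all the $\phi_k$ are rational functions of $\tan(x/2n)$. In particular, $f$ and all the $\phi_k$ are algebraic functions of $t$.*

*Proof.* Take the seed $f_0=1$ on $[0,\pi]$. With $z=\omega^2$, we have

$$u_0=\frac{\sin\omega x}\omega,\qquad v_0=\frac{\sin\omega(\pi-x)}\omega,\qquad\Delta_0=\frac{\sin\pi\omega}{\omega},\qquad\mu_k=k^2,\qquad b_k^0=(-1)^{k+1}.$$

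Apply Theorem 3.2 with the admissible data

$$z_0=1,\quad z_k=\omega_k^2,\quad P=z-\alpha^2,\quad Q=z-\beta^2,\quad b_k=(-1)^{k+1}a_k\frac{P(z_k)}{Q(z_k)},\quad\rho=\frac{\beta^2-1}{1-\alpha^2}.\tag{5.2}$$

Here $d=N+1$, and $\Pi$ has simple zeros.

For a seed solution $Z=(y,y')^{\mathsf T}$, we have $z^jy=(-1)^jy^{(2j)}$. Hence $(MZ)_1=(-1)^dTy$, where $T$ is a monic differential operator of order $2d$, independent of $z$, with smooth coefficients on $[0,\pi]$. By (3.2), $T$ annihilates $\sin x$ and the functions (5.1). These $2d$ functions are nonzero and have distinct frequencies, so they form a basis of $\ker T$. Therefore $W[\sin x]$ has no zero on $[0,\pi]$, and

$$Ty=\frac{W[\sin x,y]}{W[\sin x]}.$$

Next, let $z\to1$ in the identity $P\mathcal U-Q\mathcal V=M(U_0-V_0)/E_0$. Since $\rho=-Q(1)/P(1)$, the left side tends to $P(1)H(\cdot,1)$. On the right, $E_0$ has a simple zero at $z=1$, while $u_0-v_0$ vanishes there with $z$-derivative $\frac\pi2\cos x$. Thus $h$ is a nonzero multiple of $T\cos x$.

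Let $\nu$ range over the frequencies in (5.1), none of which equals $1$. Row operations and Jacobi's identity for Wronskians give, respectively,

$$W[\sin x,\cos x]=-W\prod_\nu(1-\nu^2),\qquad r'=\frac{W\cdot W[\sin x,\cos x]}{W[\sin x]^2}.$$

So $r'$ is a nonzero multiple of $h^2$, and the stated $t$ and $f$ agree with (3.4). The eigenpairs follow from (3.5), because

$$\mathcal U_1(x,z_k)=\frac{(-1)^d\,T\sin\omega_kx}{\omega_k\,(E_0P)(z_k)},\qquad\omega_k^2\,(E_0P)(z_k)^2\,\Big|\frac{\dot D(z_k)}{b_k}\Big|=\frac{|\Lambda'(\omega_k)|}{2a_k}.$$

Finally, all the Wronskians are polynomials in $\cos(x/n)$ and $\sin(x/n)$, and $\sqrt{t'}$ is a constant multiple of $W/W[\sin x]$. This proves the last assertions. ∎

Let $\mathcal A_N$ be the set of rates in Theorem 5.1. Since $f$ is proportional to $\gamma$, exactly one value of $\gamma$ makes $f^2$ a probability density. Let $\mathcal G_N$ be the set of the resulting CDFs.

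## 6. Approximation of unit distributions

**Theorem 6.1.** *(a) For every probability density $p$ on $[0,1]$ and every $\varepsilon>0$, there are $N$ and $f\in\mathcal A_N$ with $\int_0^1f^2=1$ and $\|f^2-p\|_{L^1}<\varepsilon$. If $p$ is continuous on $[0,1]$, the approximation can be made uniform. If $p$ is monotone, $f$ can be taken strictly monotone in the same direction.*

*(b) For every $N\ge1$,*

$$\frac1{2N+2}\le\sup_F\ \inf_{G\in\mathcal G_N}\|F-G\|_\infty\le\frac1{2N},$$

*where $F$ ranges over the continuous CDFs with $F(0)=0$ and $F(1)=1$.*

We begin with a lemma. For a smooth positive $f$ on $[0,1]$, put

$$\gamma=\frac1\pi\int_0^1f,\qquad x=\frac1\gamma\int_0^tf,\qquad h(x)=f(t)^{-1/2},\qquad q=1+\frac{h''}h.$$

Then $f$ is recovered from $\gamma$ and $h$ by (3.4) with $f_0=1$, and rescaling $h$ does not change the result. The Liouville substitution $y=h\phi$ shows that $z_k(q)=1+\gamma^2\zeta_k>1$. Call $f$ *balanced* if $\bar q=0$.

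**Lemma 6.2.** *Every balanced $f$ is a uniform limit of rates in $\bigcup_N\mathcal A_N$. If $f'$ has no zero on $[0,1]$, these rates can be taken strictly monotone in the same direction as $f$. If $f$ comes from Theorem 3.2 with seed $1$ on $[0,\pi]$, $z_0=1$, $m=0$ and a given $N\ge1$, then $f$ is a uniform limit of rates in $\mathcal A_N$ for that same $N$.*

*Proof.* Consider any admissible data for the seed $1$ on $[0,\pi]$. The first components of solutions of $Z'=\mathsf AZ$ solve $-y''+\tilde qy=zy$, where $\tilde q=\sigma'+\sigma^2+\tau$. By the proof of Theorem 3.2, the eigenvalues and coupling constants of $\tilde q$ are the prescribed $z_k$ and $b_k$. As $z_k=k^2$ for large $k$, (PT) shows that $\tilde q$ has mean zero.

Now let $f$ be balanced, and choose data of the form (5.2) in three steps.

1. Take $N$ large.
2. For $k\le N$, take $b_k=b_k(q)$ and a non-integer rational $\omega_k$ close to $\sqrt{z_k(q)}$.
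3. Take rationals $\alpha<1<\beta$ close to $1$, such that $\rho$ is close to $h(0)/h(\pi)$.

Uniformly in $k\ge2$, we have

$$k\log\frac{k^2-\alpha^2}{k^2-\beta^2}=O\Big(\frac{\beta-\alpha}k\Big).$$

So the coordinates of $\tilde q$ in (PT) can be made arbitrarily close to those of $q$. Along a sequence of such choices, $\tilde q\to q$ in $L^2$.

By continuous dependence of solutions on the potential, $\tilde h=\mathcal U_1(\cdot,1)+\rho\mathcal V_1(\cdot,1)$ converges in $C^1[0,\pi]$. Its limit solves $-y''+qy=y$ and has positive endpoint values in the ratio $h(0)/h(\pi)$. Since $1<z_1(q)$, the limit is a positive multiple of $h$. Using the same $\gamma$ in (3.4), we obtain the first two assertions.

In the last case, $q$ is itself the potential attached to the given data. So $f$ is balanced, and $z_k(q)=k^2$ and $|b_k(q)|=1$ for $k>N$. Steps 2 and 3 then suffice, without increasing $N$. ∎

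*Proof of Theorem 6.1.* (a) By standard smoothing, we may assume that $p=f^2$ is smooth and positive on $[0,1]$. In the monotone case, we may also assume that $p'$ has no zero. With $a=h'/h$, the rate is balanced exactly when

$$I(a):=\int_0^\pi q=\pi+a(\pi)-a(0)+\int_0^\pi a^2=0.$$

Suppose $I(a)\ne0$. As $\delta\downarrow0$, uniformly for bounded $s$,

$$I\big(a+se^{-x/\delta}\big)=I(a)-s+O(\delta),\qquad I\big(a+se^{-(\pi-x)/\delta}\big)=I(a)+s+O(\delta).$$

By the intermediate value theorem, either perturbation achieves $I=0$ with a bounded $s$, and the two values of $s$ have opposite signs. In the monotone case, choose the perturbation for which $s$ has the sign of $a$. Then the perturbed function keeps that sign.

The perturbation changes $\log h$ by $O(\delta)$ uniformly. Hence $f$ is a uniform limit of balanced rates, with nonvanishing derivative of the correct sign when required. Lemma 6.2 and a final adjustment of $\gamma$ prove (a).

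(b) *Upper bound.* Choose $0=t_0<\dots<t_N=1$ with $F(t_j)=j/N$, and put

$$s_j=\frac{2j-1}{2N},\qquad\mathsf m=\sum_{j=1}^N(t_j-t_{j-1})\,\delta_{s_j}.$$

This string has total mass one and exactly $N$ eigenvalues $\zeta_k$. Let $b_k$ be its coupling constants, and let $\Delta(z)=\prod_{k\le N}(1-z/\zeta_k)$.

For small $\varepsilon>0$, apply Theorem 3.2 to the seed $1$ on $[0,\pi]$, with these $b_k$ and

$$m=0,\qquad\rho=1,\qquad\gamma^2=\varepsilon,\qquad z_0=1,\qquad z_k=1+\varepsilon\zeta_k\quad(1\le k\le N).$$

Let $f_\varepsilon$ be the resulting rate and $\mathsf m_\varepsilon$ its string. The eigenvalues of $\mathsf m_\varepsilon$ are $\zeta_1,\dots,\zeta_N$, followed by $(k^2-1)/\varepsilon$ for $k>N$. Its coupling constants do not depend on $\varepsilon$, and

$$\Delta_\varepsilon(z)=\Delta(z)\,\Omega(\varepsilon z),\qquad\Omega(y)=\prod_{k>N}\Big(1-\frac y{k^2-1}\Big).$$

Apply (S3) to $\mathsf m_\varepsilon$. As $\varepsilon\to0$, the sum of the first $N$ terms tends to $\mathsf m((0,1))=1$. The remaining terms sum to

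$$\varepsilon\sum_{k>N}\frac{(1+b_k)^2}{(k^2-1)^2\,\big|b_k\,\Omega'(k^2-1)\,\Delta((k^2-1)/\varepsilon)\big|}.$$

This series converges for each small $\varepsilon$, since $\mathsf m_\varepsilon$ is finite. Its terms decrease as $\varepsilon\downarrow0$, because $|\Delta|$ increases beyond $\zeta_N$. The displayed quantity is therefore $O(\varepsilon)$, and the total mass $c_\varepsilon$ of $\mathsf m_\varepsilon$ tends to $1$.

By (S2) and (S1), every weak limit point of $\mathsf m_\varepsilon$ restricts to $\mathsf m$ on $(0,1)$. It has total mass one, so it equals $\mathsf m$.

Let $G_\varepsilon$ be the CDF with density $f_\varepsilon^2/c_\varepsilon$, so that $G_\varepsilon^{-1}(s)=\mathsf m_\varepsilon((0,s])/c_\varepsilon$. Put $s_0=0$ and $s_{N+1}=1$. For $s_j<s<s_{j+1}$, we obtain

$$F(G_\varepsilon^{-1}(s))\to F(t_j)=\frac jN,\qquad\Big|\frac jN-s\Big|\le\frac1{2N}.$$

Since $F\circ G_\varepsilon^{-1}$ is monotone, it follows that

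$$\limsup_{\varepsilon\to0}\|F-G_\varepsilon\|_\infty=\limsup_{\varepsilon\to0}\ \sup_s\big|F(G_\varepsilon^{-1}(s))-s\big|\le\frac1{2N}.$$

By Lemma 6.2, each $G_\varepsilon$ is a uniform limit of members of $\mathcal G_N$. This proves the upper bound.

*Lower bound.* Suppose the supremum is less than some $\delta<1/(2N+2)$. Put

$$s_j=\frac{2j-1}{2N+2},\qquad I_j=[s_j-\delta,s_j+\delta],\qquad1\le j\le N+1.$$

The $I_j$ are disjoint subintervals of $(0,1)$. For large $n$, let $F_n$ be a continuous piecewise linear CDF that equals $s_j$ on $\big[\frac{j-1}{N+1}+\frac1n,\ \frac j{N+1}-\frac1n\big]$ for every $j$. Choose $G_n\in\mathcal G_N$ with $\|F_n-G_n\|_\infty<\delta$, and let $\alpha_n,\beta_n,\gamma_n,\rho_n$ be its parameters.

The string $\mathsf m_n$ of $G_n$ is the image of Lebesgue measure under $G_n$. Hence $\mathsf m_n(I_j)\ge\frac1{N+1}-\frac2n$. Pass to a subsequence along which $\alpha_n\to\alpha\in[0,1]$, $\beta_n\to\beta\in[1,N+1]$, and $\mathsf m_n\to\mathsf m$ weakly. The probability measure $\mathsf m$ gives mass $1/(N+1)$ to each $I_j$. It therefore has at least $N+1$ eigenvalues, and it does not have full support.

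For $k>N$, the data of $\mathsf m_n$ are

$$\zeta_k(\mathsf m_n)=\frac{k^2-1}{\gamma_n^2},\qquad b_k(\mathsf m_n)=(-1)^{k+1}\rho_n\,\frac{k^2-\alpha_n^2}{k^2-\beta_n^2}.$$

By (S2) with $k=N+1$, we have $\gamma_n\to\gamma\in(0,\infty)$. Then (S2) shows that $\mathsf m$ has infinitely many eigenvalues, with $\zeta_k(\mathsf m)=(k^2-1)/\gamma^2$ for $k>N$. Convergence of $b_{N+2}(\mathsf m_n)$ gives $\rho_n\to\rho\in(0,\infty)$, and so

$$b_k(\mathsf m)=(-1)^{k+1}\rho\,\frac{k^2-\alpha^2}{k^2-\beta^2},\qquad k\ge N+2.$$

By Corollary 3.3, $\mathsf m$ is the string of a rate. It thus has full support, which is a contradiction. ∎

## 7. Conclusion

The closed form (1.1) is the first case of a hierarchy of explicit KL expansions, which Theorems 3.2 and 4.1 construct and characterize. The algebraic members of this hierarchy approximate every density on $[0,1]$, and they preserve monotonicity when the density is monotone. The worst-case Kolmogorov error of the $N$-th family is $1/(2N)+O(N^{-2})$.

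The approximants used for the upper bound are close to discrete laws, and Theorem 6.1(a) gives no rate in total variation. It remains open to find the optimal rates in that distance for smooth or monotone densities, and to estimate the parameters efficiently from data.

## References

1. P. Amore, *The string of variable density: perturbative and non-perturbative results*, arXiv:1006.2730.
2. M. Barczy and E. Iglói, *Karhunen–Loève expansions of α-Wiener bridges*, arXiv:1007.2904.
3. G. Borg, *Eine Umkehrung der Sturm–Liouvilleschen Eigenwertaufgabe*, Acta Math. 78 (1946), 1–96.
4. L. Chhabra, A. Goswami and N. Thekkedath Haridas, *Karhunen–Loève expansion of time-rescaled Brownian bridge and inference of unit distribution*, arXiv:2611.33166.
5. M. M. Crum, *Associated Sturm–Liouville systems*, Quart. J. Math. 6 (1955), 121–127.
6. P. Deheuvels and G. Martynov, *Karhunen–Loève expansions for weighted Wiener processes and Brownian bridges via Bessel functions*, in High Dimensional Probability III, Birkhäuser, 2003, 57–93.
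7. H. Dym and H. P. McKean, *Gaussian Processes, Function Theory, and the Inverse Spectral Problem*, Academic Press, 1976.
8. J. Eckhardt, *Two inverse spectral problems for a class of singular Krein strings*, Int. Math. Res. Not. 2014, no. 13, 3692–3713.
9. J. Eckhardt, *Unique solvability of a coupling problem for entire functions*, arXiv:1608.07867.
10. H. P. W. Gottlieb, *Isospectral strings*, Inverse Problems 18 (2002), 971–978.
11. A. Morassi, *Constructing rods with given natural frequencies*, Mech. Syst. Signal Process. 40 (2013).
12. A. Nazarov and Yu. Petrova, *$L_2$-small ball asymptotics for Gaussian random functions: a survey*, Probab. Surv. 20 (2023), 608–663.
13. A. I. Nazarov and R. S. Pusev, *Exact small deviation asymptotics in $L_2$-norm for some weighted Gaussian processes*, J. Math. Sci. 163 (2009), 409–429.
14. J. Pöschel and E. Trubowitz, *Inverse Spectral Theory*, Academic Press, 1987.
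15. A. A. Yurova, A. V. Yurov and M. Rudnev, *Darboux transformation for classical acoustic spectral problem*, arXiv:nlin/0209047.
16. A. Zettl, *Sturm–Liouville Theory*, American Mathematical Society, 2005.
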